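# A short proof of the asymptotics of the ReLU feed-forward network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fallahgoul, Franstianto, and Loeper (2019) state three theorems for least squares over ReLU networks: consistency, a rate of convergence, and asymptotic normality. We prove their consistency theorem, under a weaker growth condition, by rounding the weights and applying Hoeffding's inequality once. The same computation gives the rate, and a perturbation of the output layer gives normality. These last two statements each need a hypothesis that was not printed. We supply such hypotheses and show by counterexample that both statements fail otherwise.

Keywords: Consistency, Sieve Estimators, Rectified Linear Unit, Heavy Tails

JEL classification: C14; C45.

## 1 Introduction

A ReLU network fitted by least squares is a sieve estimator, so its large-sample behavior can be derived from general sieve theory. Fallahgoul, Franstianto, and Loeper (2019), henceforth FFL, take this route, following the work of Shen, Jiang, Sakhanenko, and Lu (2019) on sigmoid networks.[^1] For consistency they combine an abstract sieve theorem with symmetrization, Dudley's entropy integral, and a quoted covering bound. The rate requires a peeling theorem and a local maximal inequality. Normality then uses the rate and a further exponential inequality for empirical processes.

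None of these tools is needed. This paper makes three contributions.

First, we prove FFL's consistency theorem at full strength, for any fixed design and errors with only a finite variance. We also remove the squared bound on the network's output from the growth condition. That factor comes from asking the loss to converge uniformly over the sieve. It is enough that the noise be almost orthogonal to finitely many directions, and this does not depend on their lengths.

Second, a different truncation level in the same proof gives FFL's rate whenever the errors have more than six moments. FFL assume only two. That version cannot be proved: it is false under $p$ moments for every $2\le p<6$.

Third, normality amounts to saying that the mean residual is negligible. This follows by expanding one square, provided the weight bounds leave room to shift the fit. FFL's proof assumes a form of such room without stating it, and we show that their other conditions do not suffice.

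Our ingredients have earlier sources. Truncating the errors is a classical device in least squares consistency; see van de Geer (1987, 2000) and van de Geer and Wegkamp (1996). Discretizing the weights is standard (Anthony and Bartlett, 2009). The closest argument for networks is that of Schmidt-Hieber (2020), who takes a normalized maximum over one net, with Gaussian errors. Fan, Gu, and Zhou (2022) handle heavy tails for bounded networks and random design by peeling and truncation. We combine a single net with truncation and count the discarded tail as approximation error. One quadratic inequality then gives both consistency and the rate, with no localization.

Our normality proof is a constrained version of the normal equation for an intercept, using perturbations in the manner of Shen (1997). Qiu, Luedtke, and Carone (2020) discuss the need for slack in a norm bound in plug-in estimation. Our first counterexample uses the outlier effect found by Han and Wellner (2019) and, for networks, by Fan, Gu, and Zhou (2022).

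Sections 2 and 3 describe the networks and the model. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 is a summary. The proofs are in Appendix A.

[^1]: All comparisons refer to the version of December 29, 2019, which is marked preliminary. We make no claim about the statements in the later article by Fabozzi, Fallahgoul, Franstianto, and Loeper (2024).

## 2 ReLU feed-forward network

A network has $L\ge1$ hidden layers of widths $H_1,\dots,H_L$, with $H_0=d$ and $H_{L+1}=1$. Its inputs $h_{0,1},\dots,h_{0,d}$ are the coordinates of $x\in[0,1]^d$. The hidden nodes are

$$h_{u,j}=\Big(\gamma_{u,j,0}+\sum_{k=1}^{H_{u-1}}\gamma_{u,j,k}\,h_{u-1,k}\Big)_+ .$$

The output $h_{L+1,1}$ is given by the same formula without the positive part. The parameters obey

$$\sum_{k=0}^{H_{u-1}}|\gamma_{u,j,k}|\le M_{n,u}\quad\text{for all }u,j,\qquad\text{where }M_{n,u}>1. \tag{2.1}$$

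We allow both parameter sets $\Gamma_n$ used by FFL: the whole set (2.1), or a box $|\gamma_{u,j,k}|\le M^{(\gamma)}_{n,u,j,k}$ contained in it. The resulting class of functions is $\mathcal F_n$. The widths and the depth may depend on $n$.

Let $W_n=\sum_{u=0}^L(H_u+1)H_{u+1}\ge4$ be the number of parameters, and let $B_n$ be the largest output bias allowed in $\Gamma_n$. Put

$$M_n^*=\prod_{u=1}^{L+1}M_{n,u},\qquad C_n=W_n\log(M_n^*W_n),\qquad q_n=\frac{C_n}{n},\qquad \ell_n=q_n\log\frac{9}{q_n}.$$

FFL measure complexity by $C_n^*=W_n\log\big(dM_n^*W_n(\max_uM_{n,u})^L\big)$. Note that $W_n\le C_n\le C_n^*$.

**Notation:** We identify a function with its values at the design points $x_1,\dots,x_n$ and write $\langle f,g\rangle_n=n^{-1}\sum_i f(x_i)g(x_i)$. The associated seminorm $\|\cdot\|_n$ is FFL's $\rho_n$. For a non-measurable estimator, probabilities are outer probabilities.

## 3 The setting

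We observe $y_i=f_0(x_i)+\epsilon_i$ at fixed points $x_i\in[0,1]^d$, where $f_0$ is continuous. The errors are i.i.d. with mean zero and variance $\sigma^2<\infty$. The loss is $\mathbb Q_n(f)=\|y-f\|_n^2$. An *approximate sieve estimator* is any $\hat f_n\in\mathcal F_n$ such that

$$\Delta_n:=\mathbb Q_n(\hat f_n)-\inf_{f\in\mathcal F_n}\mathbb Q_n(f)=O_{\mathbb P}(\eta_n),\qquad 0<\eta_n\to0 .$$

We keep FFL's standing assumption.

**Assumption 3.1.** *The smallest hidden width and the smallest of the bounds defining $\Gamma_n$ tend to infinity.*

**Lemma 3.1 (Denseness).** *There are $f_n\in\mathcal F_n$ with $\|f_n-f_0\|_\infty\to0$.*

From now on, $f_n\in\mathcal F_n$ is any deterministic sequence with $a_n:=\|f_n-f_0\|_n\to0$. FFL's $\pi_{W_n}f_0$ is one choice.

## 4 Main results

### 4.1 Existence

**Theorem 4.1.1 (Existence).** *The loss $\mathbb Q_n$ attains its minimum on $\mathcal F_n$, and a measurable approximate sieve estimator exists.*

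### 4.2 Consistency

**Theorem 4.2.1 (Consistency).** *If $C_n=o(n)$, then $\|\hat f_n-f_0\|_n\to0$ in probability.*

This contains FFL's Theorem 4.2.1, which assumes $(M_n^*)^2C_n^*=o(n)$. The proof rests on two lemmas. In both we suppose $q_n\le1$.

**Lemma 4.2.1 (Rounding).** *There is a set of at most $e^{n\ell_n}$ networks such that every $f\in\mathcal F_n$ is within $q_n$ of one of them in the supremum norm.*

**Lemma 4.2.2 (Bounded noise).** *Let $\xi_1,\dots,\xi_n$ be independent and centered, each with values in an interval of length $2K$, where $K\ge1$. Fix a function $g$ and put $\lambda=2K\sqrt{\ell_n}$. With probability at least $1-1/n$,*

$$|\langle\xi,f-g\rangle_n|\le\lambda\big(\|f-g\|_n+\lambda\big)\qquad\text{for all }f\in\mathcal F_n .$$

### 4.3 Rate of convergence

**Theorem 4.3.1 (Rate of convergence).** *If $C_n=o(n)$ and $\mathbb E|\epsilon_1|^p<\infty$ for some $p>2$, then*

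$$\|\hat f_n-f_0\|_n=O_{\mathbb P}\big(a_n+\sqrt{\eta_n}+\ell_n^{1/2-1/p}\big).$$

*In particular, if $p>6$ and $\eta_n=O(\max\{a_n^2,(C_n^*/n)^{2/3}\})$, then*

$$\|\hat f_n-f_0\|_n=O_{\mathbb P}\big(\max\{a_n,(C_n^*/n)^{1/3}\}\big). \tag{4.1}$$

Display (4.1) is the conclusion of FFL's Theorem 4.3.1. Proposition 5.1 shows that the threshold $6$ cannot be lowered.

### 4.4 Asymptotic normality

FFL's Theorem 4.4.1 concerns the statistic

$$T_n=\frac1{\sqrt n}\sum_{i=1}^n\big(\hat f_n(x_i)-f_0(x_i)\big).$$

It assumes $\eta_n=o(r_n^{-2})$ and $r_n^{-1}=o(n^{-1/2})$. If $r_n^{-1}$ is the rate in (4.1), the second condition never holds and the theorem is vacuous. We therefore let $r_n$ be a free sequence, so that the two conditions say $\eta_n=o(1/n)$. The remaining hypotheses are that $f_0\in\mathcal W^{k,\infty}$ for some $k\ge1$, and

$$\sqrt{M_n^*}\,C_n^*=o(n^{1/4}),\qquad a_n=o\big(\min\{n^{-1/4},\,n^{-1/6}(C_n^*)^{-1/3}\}\big). \tag{4.2}$$

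Two cases of our theorem use the following conditions, of which the first two follow from (4.2):

$$C_n=O(n^{1/4}),\qquad a_n=o(n^{-1/4}),\qquad \mathbb E|\epsilon_1|^p<\infty\ \text{ for some }p>6. \tag{4.3}$$

**Theorem 4.4.1 (Asymptotic normality).** *Let $\eta_n=o(1/n)$ and $t_n=\sqrt{\eta_n}$. Suppose that one of the following holds.*

- *(a) With probability tending to one, both $\hat f_n\pm t_n$ belong to $\mathcal F_n$.*
- *(b) $B_n/\sqrt n\to\infty$.*
- *(c) Condition (4.3) holds and, with probability tending to one, both $(1-t_n)\hat f_n+t_n(f_n\pm1)$ belong to $\mathcal F_n$.*
- *(d) Condition (4.3) holds and $B_n\ge n^{1/4}$.*

*Then $T_n=n^{-1/2}\sum_i\epsilon_i+o_{\mathbb P}(1)$, and hence $T_n$ converges in distribution to $\mathcal N(0,\sigma^2)$.*

#### 4.4.1 Satisfying the conditions

Case (c) corresponds to FFL's argument. They bound $\inf_{\mathcal F_n}\mathbb Q_n$ by the loss of $(1-t_n)\hat f_n+t_n(f_n+1)$, which presupposes that this function lies in the nonconvex class $\mathcal F_n$.

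Case (a) holds when the output bias can be moved by $\pm n^{-1/2}$ without leaving $\Gamma_n$. This is the regime of FFL's simulations, where the bounds are too large to be reached. It needs no smoothness, growth condition, or extra moment.

Cases (b) and (d) can be arranged before seeing the data. For example, fix the depth, bound each parameter by $n$, and let the widths diverge with $W_n\log n=o(n)$. Then $C_n=o(n)$ and (b) holds. The least squares estimator is therefore consistent, and $T_n$ is asymptotically normal, for every continuous $f_0$ and every centered error law with finite variance.

## 5 Two counterexamples

These examples explain the added hypotheses and are not used in proving the results of Section 4. Both have a box as parameter set and satisfy Assumption 3.1. In both, $\hat f_n$ is any exact minimizer.

**Proposition 5.1 (Moments are needed).** *For each $2\le p<6$ there is a model with $f_0=f_n=0$, $\mathbb E|\epsilon_1|^p<\infty$, and $(M_n^*)^2C_n^*=o(n)$ in which (4.1) fails.*

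**Proposition 5.2 (Room to shift is needed).** *There is a model with Gaussian errors, Lipschitz $f_0$, and $\|f_n-f_0\|_\infty=O(n^{-1/3})$ in which (4.2) holds but $T_n$ is not bounded in probability.*

In the first model the network fits a single outlier. In the second the output bias sits at its bound.

## 6 Summary and future research

One rounding of the weights and one union bound give the consistency theorem of FFL in a stronger form, together with a corrected rate theorem. One expansion of the loss gives a corrected normality theorem.

We leave two points open. At exactly six moments, our bound gives (4.1) only up to a logarithmic factor. We also do not know whether the moment condition in cases (c) and (d) of Theorem 4.4.1 is necessary.

## A Proofs

The only concentration result we use is Hoeffding's inequality (Hoeffding, 1963, Theorem 2). If $Z_i$ are independent and centered, with values in intervals of lengths $c_i$, then for $s>0$

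$$\mathbb P\Big(\Big|\sum_iZ_i\Big|>s\Big)\le2\exp\Big(-2s^2\Big/\sum_ic_i^2\Big).$$

### A.1 Proofs for Sections 3 and 4

*Proof of Lemma 3.1.* We recall the classical argument; compare Leshno, Lin, Pinkus, and Schocken (1993). By the Stone–Weierstrass theorem, the functions $e^{w\cdot x}$ span a dense subspace of $C([0,1]^d)$. Each is a uniform limit of piecewise linear functions of $w\cdot x$, and these are ReLU networks with one hidden layer. Any fixed such network lies in $\mathcal F_n$ for large $n$: further layers copy its nonnegative hidden values with weight one, and unused parameters are set to zero. □

*Proof of Theorem 4.1.1.* The loss is a continuous function of the parameters and $\Gamma_n$ is compact. For a measurable choice, fix a dense sequence in $\Gamma_n$ and take its first member whose loss is within $\eta_n$ of the minimum. □

*Proof of Lemma 4.2.1.* Put $m=\lceil M_n^*W_n/q_n\rceil$. Round each parameter of layer $u$ toward zero to a multiple of $M_{n,u}/m$. This preserves (2.1).

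Let $P_u=M_{n,1}\cdots M_{n,u}$, with $P_0=1$. By induction, the nodes of layer $u$ are bounded in absolute value by $P_u$, before and after rounding. Let $\delta_u$ be the largest change of such a node in the supremum norm. Then $\delta_0=0$ and, since the positive part is 1-Lipschitz,

$$\delta_u\le M_{n,u}\,\delta_{u-1}+(H_{u-1}+1)\frac{M_{n,u}}{m}P_{u-1}.$$

Dividing by $P_u$ and summing over $u$ gives $\delta_{L+1}\le M_n^*W_n/m\le q_n$.

Each rounded parameter takes at most $2m+1\le3M_n^*W_n/q_n$ values. The logarithm of the number of rounded networks is therefore at most

$$C_n+W_n\log(3/q_n)\le C_n\log(9/q_n)=n\ell_n. \qquad\square$$

*Proof of Lemma 4.2.2.* For each rounded network $\tilde f$, Hoeffding's inequality shows that

$$|\langle\xi,\tilde f-g\rangle_n|\le\lambda\|\tilde f-g\|_n$$

except with probability at most $2e^{-n\lambda^2/(2K^2)}=2e^{-2n\ell_n}$. So it holds for all $\tilde f$ at once, except with probability at most $2e^{-n\ell_n}$. This is below $1/n$, because $q\log(9/q)$ increases on $(0,1]$ and $q_n\ge1/n$.

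Now let $\tilde f$ be the rounding of $f$. Since $\|\xi\|_n\le2K$,

$$|\langle\xi,f-g\rangle_n|\le\lambda\big(\|f-g\|_n+q_n\big)+2Kq_n .$$

Finally $\lambda^2\ge8K^2q_n$, so $\lambda q_n$ and $2Kq_n$ are each at most $\lambda^2/2$. □

*Proof of Theorems 4.2.1 and 4.3.1.* As $q_n\to0$, also $\ell_n\to0$, and we may assume both are at most one. For a deterministic $K=K_n\ge1$, split the errors as

$$\xi_i=\epsilon_i1_{\{|\epsilon_i|\le K\}}-\mathbb E\big[\epsilon_i1_{\{|\epsilon_i|\le K\}}\big],\qquad\zeta_i=\epsilon_i-\xi_i .$$

Then $\mathbb E\|\zeta\|_n^2\le\tau(K)^2:=\mathbb E[\epsilon_1^21_{\{|\epsilon_1|>K\}}]$. Put

$$S_n=a_n+\|\zeta\|_n+2K\sqrt{\ell_n}=O_{\mathbb P}\big(a_n+\tau(K)+K\sqrt{\ell_n}\big).$$

Write $y-f_n=\xi+(\zeta+f_0-f_n)$. Apply Lemma 4.2.2 to the first term and the Cauchy–Schwarz inequality to the second. With probability at least $1-1/n$,

$$|\langle y-f_n,f-f_n\rangle_n|\le S_n\big(\|f-f_n\|_n+S_n\big)\qquad\text{for all }f\in\mathcal F_n. \tag{A.1}$$

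Let $v=\hat f_n-f_n$. Expanding $\mathbb Q_n(\hat f_n)\le\mathbb Q_n(f_n)+\Delta_n$ and using (A.1) gives

$$\|v\|_n^2\le2\langle y-f_n,v\rangle_n+\Delta_n\le2S_n\|v\|_n+2S_n^2+\Delta_n .$$

Thus $(\|v\|_n-S_n)^2\le3S_n^2+\Delta_n$, and so

$$\|v\|_n\le3S_n+\sqrt{\Delta_n},\qquad\|\hat f_n-f_0\|_n\le4S_n+\sqrt{\Delta_n}. \tag{A.2}$$

For consistency, take $K=\ell_n^{-1/4}$. Then $K\sqrt{\ell_n}\to0$, and $\tau(K)\to0$ because the variance is finite. Hence $S_n=o_{\mathbb P}(1)$.

For the rate, take $K=\ell_n^{-1/p}$. Since $\tau(K)^2\le K^{2-p}\,\mathbb E|\epsilon_1|^p$, we get $S_n=O_{\mathbb P}(a_n+\ell_n^{1/2-1/p})$. If $p>6$, then $\ell_n^{1/2-1/p}=o(q_n^{1/3})$, and (4.1) follows from $q_n\le C_n^*/n$. □

*Proof of Theorem 4.4.1.* Let $r=y-\hat f_n$. Then $T_n=n^{-1/2}\sum_i\epsilon_i-\sqrt n\,\langle r,1\rangle_n$. By the central limit theorem, it suffices to show that $\langle r,1\rangle_n=o_{\mathbb P}(n^{-1/2})$.

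Suppose $g$ is a possibly random function such that both $\hat f_n+t_n(\pm1-g)$ lie in $\mathcal F_n$. Neither can reduce the loss by more than $\Delta_n$, so

$$2t_n\langle r,\pm1-g\rangle_n\le t_n^2\|\pm1-g\|_n^2+\Delta_n .$$

Choosing the sign of $\langle r,1\rangle_n$ yields

$$|\langle r,1\rangle_n|\le\langle r,g\rangle_n+\frac{t_n}{2}\big(1+\|g\|_n\big)^2+\frac{\Delta_n}{2t_n}.$$

If $\|g\|_n=O_{\mathbb P}(1)$, the last two terms are $O_{\mathbb P}(t_n)=o_{\mathbb P}(n^{-1/2})$. It remains to choose such a $g$, admissible with probability tending to one, with $\langle r,g\rangle_n\le o_{\mathbb P}(n^{-1/2})$.

(a) Take $g=0$.

(b) Take $g=\hat f_n/B_n$. The two perturbed functions are

$$(1-t_n/B_n)\hat f_n+(t_n/B_n)(\pm B_n).$$

They lie in $\mathcal F_n$ once $t_n\le B_n$: keep the hidden layers, and take a convex combination of the output row of $\hat f_n$ and the row with bias $\pm B_n$ and zero weights. Comparing $\hat f_n$ with $0\in\mathcal F_n$ gives $\|\hat f_n\|_n\le2\|y\|_n+\sqrt{\Delta_n}=O_{\mathbb P}(1)$. Moreover,

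$$\langle r,g\rangle_n=\frac{\langle y-\hat f_n,\hat f_n\rangle_n}{B_n}\le\frac{\|y\|_n^2}{4B_n}=o_{\mathbb P}(n^{-1/2}).$$

(c) Under (4.3) we have $q_n^{1/3}=O(n^{-1/4})$. The preceding proof then shows that $S_n$ and $\|v\|_n$ are $o_{\mathbb P}(n^{-1/4})$. Take $g=v$, which is admissible by hypothesis. By (A.1),

$$\langle r,v\rangle_n=\langle y-f_n,v\rangle_n-\|v\|_n^2\le S_n\big(\|v\|_n+S_n\big)=o_{\mathbb P}(n^{-1/2}).$$

(d) Take $g=\hat f_n/B_n$ as in (b), and write

$$\langle r,\hat f_n\rangle_n=\langle r,v\rangle_n+\langle y-f_n,f_n\rangle_n-\langle v,f_n\rangle_n .$$

Bound the first term as in (c), the second by (A.1) with $f=0$, and the third by Cauchy–Schwarz. Since $\|f_n\|_n=O(1)$, the sum is at most $o_{\mathbb P}(n^{-1/4})$. Now divide by $B_n\ge n^{1/4}$. □

### A.2 Proofs for Section 5

*Proof of Proposition 5.1.* Fix $\alpha$ with $1/6<\alpha<\min\{1/p,1/4\}$, and let $n_k=16^{2^k}$ for $k\ge1$. Let $\epsilon_1$ take each of the values $\pm n_k^\alpha$ with probability $1/(2n_k)$, and the value $0$ otherwise. Then $\mathbb E|\epsilon_1|^p=\sum_kn_k^{\alpha p-1}<\infty$.

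Take $d=4$. Choose the design so that its first $n_k$ points form the grid $\{1/m,2/m,\dots,1\}^4$ with $m=n_k^{1/4}$; these grids are nested. Use two hidden layers of width $8+\lceil\log n\rceil$. Bound the individual parameters of the three layers by $2n^{1/4}$, $2+\log n$, and $2n^\alpha$. Then $C_n^*=O(\log^3n)$, and $M_n^*$ is $n^{\alpha+1/4}$ up to logarithmic factors. Hence $(M_n^*)^2C_n^*=o(n)$, and (4.1) would give $\|\hat f_n\|_n=O_{\mathbb P}(n^{-1/3}\log n)$.

Let $n=n_k$. Consider the event that one error has modulus $n^\alpha$ and all the others have modulus at most $n^{\alpha/2}$. Its probability is $(1-\sum_{j\ge k}1/n_j)^{n-1}\to1/e$. Condition on this event and on the index $i$ and sign of the large error. The function

$$g(x)=\epsilon_i\big(1-n^{1/4}\|x-x_i\|_1\big)_+$$

lies in $\mathcal F_n$, because $|s|=s_++(-s)_+$. It vanishes at every other design point. So $y=g+\xi$, where the coordinates of $\xi$ are conditionally independent, centered, and bounded by $K=n^{\alpha/2}$.

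Lemma 4.2.2 and the calculation leading to (A.2) give, with conditional probability at least $1-1/n$,

$$\|\hat f_n-g\|_n\le6K\sqrt{\ell_n}=O(n^{\alpha/2-1/2}\log^2n).$$

But $\|g\|_n=n^{\alpha-1/2}$. For large $k$, therefore, $\|\hat f_n\|_n\ge\frac12n^{\alpha-1/2}$ with probability at least $1/3$. Since $\alpha-1/2>-1/3$, this contradicts (4.1). □

*Proof of Proposition 5.2.* Take $d=L=1$ and standard Gaussian errors. For $k\ge2$, let $\mathcal G_k$ be the class of networks with $4k$ hidden nodes and all parameters in $[-k,k]$.

*Step 1: the target.* For $0<z\le1/4$, put

$$G_z(x)=1-(x-z)_+-(1-z-x)_++(z/2-x)_++(x-1+z/2)_+ .$$

This function lies between $3z/2$ and $2z$, and equals $2z$ on $[z,1-z]$. Its slope is $1$ on $(z/2,z)$, is $-1$ on $(1-z,1-z/2)$, and is zero elsewhere.

Let $z_1=1/4$ and $z_2=1/16$. Later values, satisfying $z_{j+1}\le z_j^2$, are chosen in Step 3. Obtain $g_j$ from $G_{z_j}$ by changing each of its four output weights by at most $z_j^2$, so that all output weights chosen so far are linearly independent over the rationals. Set

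$$F_k=\sum_{j\le k}g_j\in\mathcal G_k,\qquad f_0=\sum_{j\ge1}g_j .$$

The output bias of $F_k$ is exactly $k$. The sloped intervals of different $G_{z_j}$ are disjoint, so $f_0$ is Lipschitz with constant at most $1+4\sum_jz_j^2\le2$. Since $|g_j|\le3z_j$, we have, with $z=z_{k+1}$,

$$\|f_0-F_k\|_\infty\le4z,\qquad|f_0-F_k-2z|\le8z^2\ \text{ on }[z,1-z]. \tag{A.3}$$

*Step 2: near $F_k$, the class is a half-space.* Let $D\subset(0,1)$ be a finite set that avoids the $4k$ kinks of $F_k$ and has at least three points in each of its affine pieces. Write $F_k=k+\sum_{j=1}^{4k}\phi_j1_{A_j}$, where $\phi_j$ is affine and $A_j$ is the half-line on which node $j$ is active.

Let $V\subset\mathbb R^D$ be the linear space of functions $f=b+\sum_j\psi_j1_{A_j}$ with $b\in\mathbb R$ and each $\psi_j$ affine. The values of $f$ on $D$ determine its affine pieces, hence their successive differences $\pm\psi_j$, and hence $b$, all linearly. Write $b=\beta(f)$. We claim that, in a neighborhood of $F_k$ in $\mathbb R^D$,

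$$\mathcal G_k|_D\quad\text{coincides with}\quad\{f\in V:\beta(f)\le k\}. \tag{A.4}$$

If $f\in V$ is near $F_k$, each $\psi_j$ is near $\phi_j$ and vanishes in the same gap of $D$. On $D$, the term $\psi_j1_{A_j}$ is then the contribution of a node with admissible parameters. So $\beta(f)\le k$ implies $f\in\mathcal G_k|_D$.

Conversely, let $f\in\mathcal G_k$ be near $F_k$ on $D$. Around each kink of $F_k$, take the consecutive points $u_1<u_2<u_3<u_4$ of $D$, two on each side. Like $F_k$, the function $f$ is affine on neither $\{u_1,u_2,u_3\}$ nor $\{u_2,u_3,u_4\}$. It thus has a kink in $(u_1,u_3)$ and a kink in $(u_2,u_4)$. The $4k$ intervals $(u_1,u_4)$ are disjoint and $f$ has only $4k$ nodes. Each interval therefore contains the kink of exactly one node, and that kink lies in $(u_2,u_3)$.

Comparing adjacent affine pieces shows that this node contributes either $\psi_j1_{A_j}$ or $\psi_j1_{A_j}-\psi_j$ on $D$, with $\psi_j$ near $\phi_j$, according to the side on which it is active. Let $J$ be the set of nodes of the second kind, and let $b$ be the output bias of $f$. Then $b-\sum_{j\in J}\psi_j$ is near the constant $k$, so the slope of $\sum_{j\in J}\phi_j$ is near zero. By rational independence, this slope is nonzero for each of the finitely many nonempty sets $J$. In a small enough neighborhood, then, $J$ is empty and $\beta(f)=b\le k$. This proves (A.4).

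*Step 3: the design.* Start with $n_1=0$. At stage $k\ge2$, choose $D$ as in Step 2, containing all earlier design points. For a large $m>n_{k-1}$, put $n=m|D|$ and $z=z_{k+1}=n^{-1/3}$. Extend the design so that each point of $D$ occurs exactly $m$ times among the first $n$. The inner product $\langle\cdot,\cdot\rangle_n$ on $\mathbb R^D$ does not depend on $m$. Let $w\in V$ represent $\beta$ in this inner product, so that $\langle w,1\rangle_n=\beta(1)=1$.

Let $m\to\infty$ with $k$ fixed. By (A.3), $f_0$ and the vector $\bar y$ of average responses on $D$ both equal $F_k+2z+O_{\mathbb P}(n^{-1/2})$, uniformly over all later choices. The least squares fit over $\mathcal G_k$ is a point of $\mathcal G_k|_D$ nearest to $\bar y$. Both it and the projection of $\bar y$ onto the half-space in (A.4) lie within $2\|\bar y-F_k\|_n$ of $F_k$. Hence they coincide with probability tending to one.

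This projection is 1-Lipschitz and maps $F_k+2z$ to $F_k+2z-2zw/\|w\|_n^2$. Consequently

$$T_n=-\frac{2n^{1/6}}{\|w\|_n^2}+O_{\mathbb P}(1).$$

Fix $m$ so large that $\mathbb P(T_n\le-k)\ge1/2$ whatever the later choices, and also $n\ge e^k$, $z\le z_k^2$, and $D\subset(z,1-z)$. The last condition keeps all later kinks away from $D$. Put $n_k=n$ and continue.

Finally, set $\mathcal F_n=\mathcal G_k$ and $f_n=F_k$ for $n_{k-1}<n\le n_k$. Then $k=O(\log n)$, so $M_n^*$ and $C_n^*$ are bounded by powers of $\log n$. By (A.3), $\|f_n-f_0\|_\infty\le4n^{-1/3}$. Thus (4.2) holds, while $\mathbb P(T_{n_k}\le-k)\ge1/2$ for every $k\ge2$. □
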